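# Exact black-box simulation of conditionally specified models

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 65C05, 60J22; secondary 68Q17

*Keywords:* Dependence network; Partially collapsed Gibbs sampler; Perfect sampling; Query lower bound; Valid scan order

## Abstract

Imputation procedures and dependence networks describe a joint distribution through separate regressions, some of which omit variables. Kuo and Wang showed that a Gibbs scan through a triangular model of this kind is correct precisely when the conditioning sets are nested. Can a model that fails their test be simulated in some other way? We settle this for compatible models of continuous variables, when the sampler must work for every smooth positive density and may inspect the conditionals at finitely many conditioning values per output. For any collection of block conditionals, a graph search produces a set of variables called the core. If the core is empty, a Gibbs scan with repeated updates is correct. Otherwise no sampler is exact. In particular, no positive Harris chain has the right stationary marginal for all such densities, whatever its auxiliary variables, acceptance steps or cost per iteration. In the same setting we identify the models that admit perfect sampling. For variables with $N=2^p$ values, a transition rule on the sample space that preserves every positive target needs at least a power of $N$ queries to move a core variable with fixed probability.

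## 1. Introduction

It is often easier to model variables one at a time than jointly. In a dependence network [7], each variable receives its own regression, and Gibbs sampling (GS) combines the regressions. Variable selection leaves some of them with fewer predictors than others. The resulting sampler is partially collapsed [16], and its stationary distribution depends on the order of the updates.

Consider the three conditionals $f(x_1|x_2,x_3)$, $f(x_2|x_1,x_3)$ and $f(x_3)$. They determine a positive joint density. Nevertheless, Kuo and Wang [9, Example 1] exhibit a target for which all six scan orders fail. A practitioner would try a repair, such as repeating some updates, choosing them at random, adding a Metropolis–Hastings step, or enlarging the state as in pseudo-marginal methods [1]. Is one of these repairs exact? Which models can be repaired at all?

Let $V=\{1,\ldots,d\}$ and let $f$ be the joint probability density (JPD) of $x=(x_1,\ldots,x_d)$. Write $f_S$ for the marginal density of $x_S$, with $f_\emptyset=1$. A conditionally specified statistical model (CSSM) is a list

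$$\mathcal M=\{p_j(x_{A_j}|x_{C_j})=f_{D_j}/f_{C_j}: j=1,\ldots,m\},\qquad D_j=A_j\cup C_j,$$

where $A_j$ is nonempty and disjoint from $C_j$. The conditionals are thus compatible, and the blocks $A_j$ may overlap. We call $p_j$ full when $D_j=V$. Three questions arise.

(i) Is a given ordering of the conditionals a valid scan?

(ii) If no ordering is valid, does a longer scan work?

(iii) If GS cannot be used, does any other algorithm work?

Kuo and Wang [9] answer (i) for the triangular models of Gelman and Speed [6]. Van Dyk and Park [16] give rules for constructing valid samplers, and the containment of conditioning sets is also used for updating cycles in [10]. Mak and Hobert [11] study spectral gaps of cycles whose steps all preserve the target. Closest to (iii), van Dyk and Jiao [15] and Plummer [13] show that particular Metropolis–Hastings steps following a marginal draw have the wrong limit, and they propose remedies. These works concern specified samplers. We know of no published characterization that covers all samplers.

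Our main result answers (ii) and (iii) with one condition. Among black-box methods that must handle every smooth positive density, GS with repeated updates is exact whenever any method is. Section 2 contains the theorem, its proof and an algorithm for checking the condition. Section 3 applies the proof to transition rules, discrete variables and perfect sampling. Section 4 discusses the assumptions.

## 2. A necessary and sufficient condition for exact simulation

We begin with the result to be strengthened, Theorem 2 of [9]. Correctness is understood for all targets, since special ones, such as independent variables, tolerate any order.

**Theorem 1** (Kuo and Wang). *Let $\mathcal M=\{f(x_i|B_i,x_{>i}):i\in V\}$, with $B_i\subseteq x_{<i}$, come from a positive JPD. The scan $x_d\to\cdots\to x_1$ is correct if and only if $B_1\subseteq\cdots\subseteq B_d$.*

For a general CSSM, draw an arrow $i\to j$ when $C_j\subseteq D_i$. The nesting condition says that $d\to d-1\to\cdots\to1$ is a path which visits every conditional once and ends at a full one. GS can succeed without such a path.

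**Example 1.** Let $p_1,\ldots,p_5$ be

$$f(x_1|x_2,x_3,x_4,x_5),\quad f(x_2|x_3,x_4,x_5),\quad f(x_3|x_4,x_5),\quad f(x_4|x_2,x_5),\quad f(x_5|x_1,x_4).$$

Apart from loops, the only arrows leaving 4 and 5 are $4\to3$ and $5\to3$. Hence no ordering is nested. However, $4\to3\to2\to1$ and $5\to3\to2\to1$ are paths. The proof below shows that the scan $4,3,2,1,5,3,2,1$ is correct. □

Call $j$ *usable* if a path, possibly of length zero, leads from $j$ to a full conditional. Let $J$ be the set of usable indices. The *core* of $\mathcal M$ is

$$K=V\setminus\bigcup_{j\in J}A_j .$$

### 2.1. Samplers and the main theorem

The sample space is $\mathcal X=(0,1)^d$. A smooth coordinatewise change of variables transfers the results to $\mathbb R^d$. Let $\mathcal F$ be the class of positive densities on $\mathcal X$ whose marginals, including $f_V=f$, are finite and infinitely differentiable.

A *query* is a pair $(j,c)$, where $c$ is a value of $x_{C_j}$. Its *answer* is the entire continuous function $p_j(\cdot|c)$. One query therefore suffices to draw from this density, evaluate it or integrate against it.

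A *sampler* performs a sequence of actions. Each action is either a query or the output of a point of $\mathcal X$, and is a measurable function of a random seed and the earlier answers. The sampler may depend on the sets $A_j,C_j$, but it learns about $f$ only from the answers. For every $f\in\mathcal F$, it must almost surely produce an infinite sequence of outputs $X_1,X_2,\ldots$. Its memory and running time are unrestricted, and it need not be Markovian.

A sampler is *exact* for $f$ if the following two conditions hold.

**(E1)** For every Borel set $B$, $\;t^{-1}\sum_{u\le t}1_B(X_u)\to\int_Bf$ in probability.

**(E2)** The outputs can be coupled with a sequence $(X_t^*)$, every term of which has density $f$, so that $\Pr(X_t=X_t^*\text{ for all large }t)>0$.

Condition (E2) asks only that burn-in end with positive probability, at a time that need not be observable. The definition includes the usual meaning of a correct Markov chain Monte Carlo algorithm.

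**Lemma 1.** *Let $X_t=\xi(Y_t)$, where $\xi$ is measurable and $(Y_t)$ is a positive Harris recurrent chain on a Polish space. If $\xi$ has density $f$ under the stationary law $\Pi$, then (E1) and (E2) hold.*

**Proof.** Condition (E1) follows from the law of large numbers for positive Harris chains [12, Chapter 17]. The chain reaches every set of positive $\Pi$-measure. Hence, for some $t$, the law of $Y_t$ is not singular to $\Pi$. Couple $Y_t$ with $Y_t^*\sim\Pi$ so that they coincide with positive probability. Afterwards let both follow the transition kernel, moving together if they coincide. Put $X_u^*=\xi(Y_u^*)$ for $u\ge t$, and take the earlier terms to be arbitrary draws from $f$. □

**Theorem 2.** *For any CSSM, the following are equivalent.*

*(a) The core $K$ is empty.*

*(b) There is a fixed scan of at most $dm$ updates, with repetitions allowed, such that for every $f\in\mathcal F$ the GS is positive Harris recurrent and converges to $f$ in total variation from every starting point.*

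*(c) Some sampler is exact for every $f\in\mathcal F$.*

*Moreover, suppose that $K\neq\emptyset$ and that a sampler satisfies (E1) throughout $\mathcal F$. Then there is an $f\in\mathcal F$ such that, under every coupling with a sequence $(X_t^*)$ whose terms have density $f$, almost surely $X_t\ne X_t^*$ infinitely often.*

The construction in (b) uses the same mechanism as [9, 16]. The substance of the theorem is that (c) implies (a).

### 2.2. Perturbations that the conditionals do not reveal

Let $\mathcal S$ consist of $V$ and all subsets of $V$ that contain $C_j$ for some $j\in J$. This family is closed under taking supersets. Denote its minimal members by $T_1,\ldots,T_r$, so that $r\le\max(1,m)$.

**Lemma 2.** *For every $j$, the sets $C_j$ and $D_j$ are both in $\mathcal S$ or both outside it. Every member of $\mathcal S$ contains $K$.*

**Proof.** If $C_j\in\mathcal S$, then $D_j\in\mathcal S$. If $D_j\in\mathcal S$, then $p_j$ is full or $j$ has an arrow to a usable index. In either case $j\in J$, so $C_j\in\mathcal S$.

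Let $k\in K$. For usable $j$, the inclusion $k\in D_j$ implies $k\in C_j$, and hence $k\in D_i$ whenever $i\to j$. Working backward from a full conditional shows that $k\in C_j$ for all $j\in J$. □

We next construct a density that looks independent on each set outside $\mathcal S$, but has very small support on each set in $\mathcal S$. It is a smoothed form of additive secret sharing over the minimal sets, an idea due to Benaloh and Leichter [4]; see also [8].

**Lemma 3.** *Suppose that $\emptyset\notin\mathcal S$. Let $\rho_1,\ldots,\rho_d$ be smooth densities on $(0,1)$, and let $n\ge2$. For each $s\in\mathbb Z_n^r$ there are a density $\eta^s$ on $\mathcal X$ and closed sets $Z_S^s\subseteq(0,1)^S$, $S\in\mathcal S$, with these properties.*

*(a) $\eta^s$ is a finite mixture of products of smooth univariate densities, and is at most a constant times $\prod_i\rho_i$.*

*(b) $\eta_S^s=\prod_{i\in S}\rho_i$ for every $S\notin\mathcal S$.*

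*(c) $\eta^s(x)=0$ if $x_S\notin Z_S^s$ for some $S\in\mathcal S$.*

*(d) For $S\in\mathcal S$, each point of $(0,1)^S$ lies in $Z_S^s$ for at most a fraction $2^d/n$ of the values of $s$.*

**Proof.** Put $G=\mathbb Z_n^r$ and $L=n^r$. Take a smooth nondecreasing function $\theta$ that vanishes on $(-\infty,-1/3]$ and satisfies $\theta(v)+\theta(-v)=1$. On $[0,1]$ define

$$\theta_0=1,\qquad\theta_L=0,\qquad\theta_\ell(v)=\theta(Lv-\ell)\quad(0<\ell<L).$$

Since $\int_0^1\theta_\ell=1-\ell/L$, the functions $\beta_\ell=L(\theta_{\ell-1}-\theta_\ell)$, $1\le\ell\le L$, are smooth densities. Their average is 1. Each vanishes outside $H_\ell=[(\ell-4/3)/L,(\ell+1/3)/L]$, and no point belongs to more than two of these intervals.

Relabel the $\beta_\ell$ and $H_\ell$ by the elements $u\in G$. With $F_i$ the distribution function of $\rho_i$, put

$$b_{i,u}=\rho_i\cdot(\beta_u\circ F_i),\qquad E_{i,u}=F_i^{-1}(H_u).$$

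The $b_{i,u}$ are smooth densities whose average over $u$ is $\rho_i$. Each vanishes outside the closed set $E_{i,u}$. Now define

$$U_s=\Big\{(u_1,\ldots,u_d)\in G^d:\ \sum_{i\in T_l}u_i(l)=s_l\ \text{ for }l=1,\ldots,r\Big\},$$

where $u_i(l)$ is the $l$th coordinate of $u_i$. This set is nonempty because every $T_l$ is nonempty. Let

$$\eta^s(x)=\frac1{|U_s|}\sum_{u\in U_s}\prod_{i=1}^db_{i,u_i}(x_i),\qquad Z_S^s=\bigcup_{u\in U_s}\prod_{i\in S}E_{i,u_i}.$$

Properties (a) and (c) are immediate.

If $S\notin\mathcal S$, each $T_l$ contains an index $i_l\notin S$. Whatever the other coordinates of $u$, the $r$ equations determine the $r$ coordinates $u_{i_l}(l)$ uniquely. Thus $(u_i)_{i\in S}$ is uniform on $G^S$ when $u$ is uniform on $U_s$. This proves (b).

If $S\in\mathcal S$, choose $T_l\subseteq S$. A fixed $x_S$ is consistent with at most two values of each $u_i$, $i\in T_l$. It is therefore consistent with at most $2^d$ values of $s_l$, which proves (d). □

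Say that an action *meets* $Z^s$ if it outputs a point of $Z_V^s$, or if it is a query $(j,c)$ with $C_j\in\mathcal S$ and $c\in Z_{C_j}^s$. Let $R$ be a random, almost surely finite list of actions that does not depend on $s$ or $n$. By (d), for every integer $q\ge1$,

$$n^{-r}\sum_s\Pr(R\text{ meets }Z^s)\le\Pr(R\text{ has more than }q\text{ entries})+\frac{2^dq}{n}.\tag{1}$$

Choosing first $q$, then $n$, then $s$, we can make $\Pr(R\text{ meets }Z^s)$ as small as we wish.

**Lemma 4.** *Let $k\in K$. Let $a\geq0$ be smooth on $(0,1)$, with $\sup a<1$ and $\alpha=\int a>0$. Apply Lemma 3 with $\rho_k=a/\alpha$ and $\rho_i=1$ for $i\ne k$, and put*

$$\Delta^s(x)=\alpha\eta^s(x)-a(x_k).$$

*(a) $\Delta^s(x)\ge-a(x_k)$, and $\Delta^s(x)=0$ wherever $a(x_k)=0$.*

*(b) The marginal $\Delta_S^s$ vanishes for every $S\notin\mathcal S$.*

*(c) $\Delta^s(x)=-a(x_k)$ if $x_S\notin Z_S^s$ for some $S\in\mathcal S$.*

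*Consequently $1+\Delta^s\in\mathcal F$. Under this target, every query that does not meet $Z^s$ has the constant answer 1, as it does under the uniform target.*

**Proof.** Lemma 2 gives $\emptyset\notin\mathcal S$, so Lemma 3 applies. Its parts (a)–(c) give the three properties, because $a(x_k)=\alpha\prod_i\rho_i(x_i)$. Thus $1+\Delta^s$ is positive, has smooth marginals and integrates to one.

If $C_j\notin\mathcal S$, then $D_j\notin\mathcal S$, and both marginals equal 1. If $C_j\in\mathcal S$, then $k\in C_j$. For $c\notin Z_{C_j}^s$, the density equals the constant $1-a(c_k)$ on the slice $\{x:x_{C_j}=c\}$. In both cases the answer is 1. □

### 2.3. Proof of Theorem 2

**(a) implies (b).** For each $k\in V$, choose a usable $j$ with $k\in A_j$, and a shortest path from $j$ to a full conditional. Concatenating these paths gives a scan of at most $dm$ updates.

If $x_{C_j}$ has density $f_{C_j}$ before update $j$, then $x_{D_j}$ has density $f_{D_j}$ after it. Start a path with $x\sim f$. The hypothesis holds at its first update, and the arrows carry it to each later one. The path ends at a full conditional, so it returns $x\sim f$. Hence the scan kernel $P$ preserves $f$.

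Given any starting point, the draws made during one scan have a positive joint density. The final state consists of the last draw of each coordinate. Thus $P(x,\cdot)$ is equivalent to $f$ for every $x$. In particular, $P$ is irreducible and aperiodic. An irreducible kernel that is absolutely continuous with respect to its invariant probability at every point is positive Harris recurrent. With aperiodicity, it converges in total variation from every point [14, Theorem 1 and Corollary 1].

**(b) implies (c).** Apply Lemma 1.

**(c) implies (a).** It suffices to prove the final assertion. Fix $k\in K$ and a sampler satisfying (E1) throughout $\mathcal F$. All runs below use the same seed.

*Step 1: successive perturbations.* For $h\ge1$, put $I_h=(2^{-h-1},2^{-h})$, and choose a closed interval $I_h'\subset I_h$ of length $w_h>0$. Choose a smooth $a_h$ with compact support in $I_h$, such that $0\le a_h\le1-2^{-h}$ and $a_h=1-2^{-h}$ on $I_h'$.

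Starting from $g_0=1$, we construct densities $g_h\in\mathcal F$ that equal 1 whenever $x_k\notin I_1\cup\cdots\cup I_h$. Suppose that $g_{h-1}$ has been constructed. It gives mass $w_h$ to $\{x_k\in I_h'\}$. By (E1), there is an integer $t_h\ge h/w_h$ such that, under the target $g_{h-1}$,

$$\Pr\big(\#\{t\le t_h:X_{t,k}\in I_h'\}\ge t_hw_h/2\big)\ge1-2^{-h}.\tag{2}$$

Let $R_h$ be the list of actions under $g_{h-1}$, up to and including output $t_h$. It is almost surely finite.

Apply Lemma 4 to $a_h$, and apply (1) to the concatenation of $R_1,\ldots,R_h$. We obtain a perturbation $\Delta_h$, with sets $Z^{(h)}$, such that

$$\Pr\big(\text{one of }R_1,\ldots,R_h\text{ meets }Z^{(h)}\big)\le2^{-h}.\tag{3}$$

Set $g_h=g_{h-1}+\Delta_h$. By Lemma 4 it has the required properties.

*Step 2: the limiting target.* Define $f=1+\sum_h\Delta_h$. The terms have disjoint supports and the sum is locally finite, so $f$ is smooth and positive.

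If $k\in S$, then $f_S=1+\sum_h(\Delta_h)_S$ is a locally finite sum of smooth functions. If $k\notin S$, then $S\notin\mathcal S$, and Lemma 3(b) gives

$$\int|\Delta_h|\,dx_{V\setminus S}\le2\int a_h\le2^{-h}.$$

Termwise integration is therefore justified in this case too. It follows that $f\in\mathcal F$, and that $f_S=1$ for every $S\notin\mathcal S$. The latter identity also holds for each $g_h$.

*Step 3: the sampler does not notice the later perturbations.* Consider a query $(j,c)$ that meets none of the $Z^{(l)}$ with $l\ge h$. We claim that it has the same answer under $f$ and $g_{h-1}$.

If $C_j\notin\mathcal S$, both answers are 1. Otherwise $k\in C_j$, and the answer depends only on the target restricted to the slice $\{x_{C_j}=c\}$. If $c_k\notin\bigcup_{l\ge h}I_l$, the two targets agree on this slice. If $c_k\in I_l$ with $l\ge h$, they equal the constants $1-a_l(c_k)$ and 1 there, by Lemma 4(c). This proves the claim.

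By induction over the actions, the run under $f$ begins with $R_h$ whenever $R_h$ meets none of the $Z^{(l)}$, $l\ge h$. By (3), this fails with probability at most $\sum_{l\ge h}2^{-l}=2\cdot2^{-h}$.

Let $Q_h=\{x:x_k\in I_h'\}\setminus Z_V^{(h)}$. Let $N_h$ count the first $t_h$ outputs under $f$ that lie in $Q_h$. Together with (2), the preceding bound gives

$$\Pr(N_h<t_hw_h/2)\le3\cdot2^{-h}.\tag{4}$$

*Step 4: these visits are too frequent.* On $Q_h$ we have $f=2^{-h}$, so $\int_{Q_h}f\le2^{-h}w_h$. Let $(X_t^*)$ be any sequence whose terms have density $f$, and define $N_h^*$ in the same way as $N_h$. Markov's inequality yields

$$\Pr(N_h^*\ge t_hw_h/4)\le4\cdot2^{-h}.\tag{5}$$

Both (4) and (5) are summable. Under any coupling, the Borel–Cantelli lemma shows that almost surely

$$N_h-N_h^*\ge t_hw_h/4\ge h/4\qquad\text{for all large }h.$$

The two sequences therefore differ infinitely often. □

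**Remark.** The sets $Z_S^s$ are closed and the perturbations are locally finite. Hence the agreement in Step 3 holds on a neighborhood of $c$. Theorem 2 remains true if answers also include derivatives with respect to the conditioning variables, so it covers gradient-based samplers.

### 2.4. Checking the condition

**Algorithm 1.**

1. Initialize $J$ with the indices of the full conditionals.
2. While there are $i\notin J$ and $j\in J$ with $C_j\subseteq D_i$, add $i$ to $J$ and record the arrow $i\to j$.
3. Compute $K$. If it is empty, choose for each variable a member of $J$ that updates it. Follow the recorded arrows to a full conditional, and concatenate these paths.

Breadth-first search does this in $O(dm^2)$ operations. For the models of Theorem 1, the criterion takes a simple form.

**Corollary 1.** *Suppose that $m=d$, that $A_j=\{j\}$ for each $j$, and that some conditional is full. A sampler that is exact throughout $\mathcal F$ exists if and only if the graph of arrows is strongly connected.*

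**Proof.** The core is empty exactly when every vertex has a path to a full conditional. A full conditional has an arrow to every vertex. □

Theorem 1 remains the test for a single permutation, and it requires a Hamiltonian cycle in this graph. Exact simulation requires only strong connectivity.

**Example 2.** For $\{f(x_1|x_2,x_3),f(x_2|x_1,x_3),f(x_3)\}$, we have $J=\{1,2\}$ and $K=\{3\}$. With continuous variables, none of the repairs listed in Section 1 is exact throughout $\mathcal F$. Supplying $f(x_1,x_2)$, $f(x_1|x_2)$ and $f(x_2|x_1)$ does not help, because none of these is usable. Supplying $f(x_1|x_3)$ makes the core empty. □

## 3. Applications

### 3.1. Variables that a transition rule cannot move

The target in Section 2.3 involves infinitely many perturbations. A single one suffices for chains whose state is $x$ itself, and the argument then extends to discrete variables.

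A *transition rule* receives $x$, makes almost surely finitely many queries, and returns $x'$. It may use randomization and temporary variables, but retains no other state. Let $(X,X')$ denote one transition under the uniform target, with $X$ uniform.

**Theorem 3.** *Let $k\in K$.*

*(a) If a transition rule preserves every $f\in\mathcal F$ that is bounded and bounded away from zero, then $X_k'=X_k$ almost surely.*

*(b) Let each variable take $N$ values, where $N$ is a multiple of $2n^r$ and $n\ge2$. Suppose that a transition rule preserves every positive JPD, and that the transition $(X,X')$ uses $q$ queries on average. Then*

$$\Pr(X_k'\ne X_k)\le\frac{4(q+1)}n.$$

**Proof.** Take $f=1+\Delta^s$ as in Lemma 4, with $a$ to be chosen. Let $M^s$ be the event that the transition under the uniform target meets $Z^s$, counting $X'$ as an output. Outside $M^s$, the same starting point and seed give the same transition under $f$.

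Since $f(x)\ge1-a(x_k)$ and $f$ is invariant,

$$\mathrm E\big[\{1-a(X_k)\}\,a(X_k')\,1_{(M^s)^c}\big]\le\int_{\mathcal X\setminus Z_V^s}a(x_k)f(x)\,dx\le\mathrm E\big[\{1-a(X_k')\}\,a(X_k')\big].$$

The second inequality uses Lemma 4(c) and the uniformity of $X'$. Hence $\mathrm E[\{a(X_k')-a(X_k)\}a(X_k')]\le\Pr(M^s)$. Because $X_k$ and $X_k'$ have the same law,

$$\mathrm E\big[\{a(X_k')-a(X_k)\}^2\big]\le2\Pr(M^s).\tag{6}$$

For (a), take $a(v)=v/2$. Then $f$ is bounded and at least $1/2$. By (1), the right side of (6) can be made arbitrarily small.

For (b), take densities relative to the uniform probability. Let $W$ be a set of $N/2$ values of $x_k$, and put $a=\gamma1_W$ with $0<\gamma<1$. Split the support of each $\rho_i$ into $n^r$ equal cells $E_{i,u}$, and let $b_{i,u}$ be uniform on its cell. The constructions of Lemmas 3 and 4 apply, as does (6). The cells are disjoint, so the factor $2^d$ is replaced by 1.

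The average of $\Pr(M^s)$ over $s$ is therefore at most $(q+1)/n$. Letting $\gamma\uparrow1$ in (6) gives

$$\Pr\{1_W(X_k')\ne1_W(X_k)\}\le2(q+1)/n.$$

A uniformly chosen $W$ separates any two distinct values with probability at least $1/2$. Averaging over $W$ completes the proof. □

For $N=2^p$ with $p>r$, take $n=2^{\lfloor(p-1)/r\rfloor}$. Moving a core variable with fixed probability then costs at least order $N^{1/r}$ queries. In contrast, for $k\notin K$, a path from Algorithm 1 preserves every positive target and uses at most $m$ queries. Under the uniform target it moves $x_k$ with probability $1-1/N$.

**Example 3.** Consider the three conditionals of Example 2 with $N=2n$ values per variable. Here one coordinate $u_i\in\mathbb Z_n$ per variable suffices, with constraints $u_1+u_3=s_1$ and $u_2+u_3=s_2$. Indeed, the proof of Theorem 3 needs Lemma 3(b) only for $\emptyset$ and $\{3\}$. We obtain

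$$\Pr(X_3'\ne X_3)\le8(q+1)/N.$$

This order is sharp. Draw $x_3$, fix a value $x_2^0$, and use the familiar ratio identity [5]

$$f(x_1|x_3)\propto f(x_1|x_2^0,x_3)\big/f(x_2^0|x_1,x_3).$$

With $N+2$ queries in all, we can draw $x_3$, then $x_1$, then $x_2$, and obtain an independent sample from $f$. □

### 3.2. Perfect sampling

One may also ask for an algorithm that stops and returns a point with density $f$. Asmussen, Glynn and Thorisson [2] showed that no such algorithm covers all ergodic Markov chains on an infinite state space. Like their result and the impossibility results of Jacob and Thiery [3], our arguments rest on the limited information in a finite run. For a CSSM we obtain an exact criterion.

**Theorem 4.** *An algorithm that almost surely makes finitely many queries and returns a draw from $f$, for every $f\in\mathcal F$, exists if and only if some usable conditional has $C_j=\emptyset$. If there is no such conditional, every algorithm that terminates almost surely throughout $\mathcal F$ has worst-case total variation error 1.*

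**Proof.** If $j$ is usable and $C_j=\emptyset$, the updates along a path from $j$ to a full conditional produce a draw from $f$.

Otherwise $\emptyset\notin\mathcal S$. Fix $\varepsilon\in(0,1/2)$, and apply Lemma 3 with every $\rho_i=1$. By (1), choose $n$ and $s$ so that the run under the uniform target meets $Z^s$ with probability at most $\varepsilon$.

Put $f=\varepsilon+(1-\varepsilon)\eta^s$. Its marginals on sets outside $\mathcal S$ equal 1. It is constant on every slice $\{x_S=c\}$ with $S\in\mathcal S$ and $c\notin Z_S^s$. Thus all queries that avoid $Z^s$ have answer 1. Under $f$, the algorithm returns a point of $Z_V^s$ with probability at most $\varepsilon$, whereas $f$ gives that set mass at least $1-\varepsilon$. The error is at least $1-2\varepsilon$. □

**Example 4.** The network $\{f(x_1|x_2,x_3),f(x_2|x_3),f(x_3|x_1)\}$ of [9] contains the path $3\to2\to1$, so its core is empty and GS is correct. No conditioning set is empty, so no algorithm samples it perfectly throughout $\mathcal F$. □

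## 4. Concluding remarks

Within $\mathcal F$, the index sets decide how a CSSM can be simulated exactly. Perfect sampling is possible precisely when successive draws along a single path suffice. Exact iterative simulation is possible precisely when GS with repeated updates suffices.

Three restrictions should be kept in mind. First, the class $\mathcal F$ imposes no bounds on a density or its derivatives, and the target in Section 2.3 need not be bounded. Theorem 2 makes no claim about parametric families or classes with such bounds.

Second, continuity matters in Theorem 2. If $x_3$ takes finitely many values in Example 2, a chain can store one pair $(x_1,x_2)$ for each value. Drawing $x_3$ and updating the corresponding pair is then exact. This is why Theorem 3(b) concerns rules without additional state.

Third, our results do not exclude approximate methods, such as the iterated inner updates of [15]. When the core is nonempty and the conditionals are available only through queries, an exact method for all of $\mathcal F$ requires adding conditionals to the model.
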